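# Entrywise Error Bounds for Moments of Uniform Random Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of Chodrow's estimator for the expected adjacency matrix of a uniformly random loopless multigraph with prescribed degrees. The original error bound concerns a parameter vector that is not observed, and is informative only if two regularity constants are small, which was conjectured. We prove an unconditional bound on the relative error of every entry of the estimator that is actually computed. If no single node dominates, the relative error between the nodes of $i$th and $j$th largest degree is $O\big((i\wedge\sqrt n)^{-1/2}(j\wedge\sqrt n)^{-1/2}\big)$, whatever the density and however heterogeneous the degrees. In particular, the mean relative error is $O(n^{-1/2})$. The same bounds hold for edge probabilities and variances. Examples show that the entrywise bound is attained and that the regularity conjecture is false as stated.

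## 1. Introduction

Records of repeated interactions, such as contacts or messages, are naturally stored as multigraphs. A common benchmark for such data is the uniform distribution $\eta_d$ on loopless multigraphs with the observed degree sequence $d$. Many analyses use this benchmark only through its low-order moments. How accurately can those moments be computed from $d$ without sampling?

We first set out our notation. Degrees are sorted, $d_1\ge\dots\ge d_n\ge1$, and have even sum $2m$. We assume $d_1<m$, since otherwise at most one multigraph realizes $d$. The multiplicity $w_{ij}$ of a pair has mean $\omega_{ij}$ and variance $\sigma_{ij}^2$ under $\eta_d$, and $\chi_{ij}=\eta_d(w_{ij}\ge1)$. We write $\wedge$ and $\vee$ for minimum and maximum, $e_i$ for the standard basis vectors, and $e_{ij}=e_i+e_j$. For vectors, $|v|$ is the $\ell^1$ norm and $x^v=\prod_kx_k^{v_k}$.

Chodrow [4] approximates $\omega_{ij}$ by $f_{ij}(\beta)/(1-f_{ij}(\beta))$, where $\beta_i=\sum_{j\ne i}\chi_{ij}$ and $f_{ij}(\beta)=\beta_i\beta_j/\sum_k\beta_k$. Since $\beta$ is unknown, he solves
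$$\sum_{j\ne i}\hat\omega_{ij}=d_i\quad(1\le i\le n),\qquad \hat\omega_{ij}=\frac{f_{ij}(\hat\beta)}{1-f_{ij}(\hat\beta)},\tag{1.1}$$
and finds that $\hat\omega$ performs very well on data. His main theorem bounds the error of the formula evaluated at the true $\beta$. The bound involves the unknown $\omega_{ij}$ and $\sigma_{ij}$, and two Lipschitz constants that are conjectured to be at most $1$. It does not cover the replacement of $\beta$ by $\hat\beta$.

A second approach is enumeration. Greenhill and McKay [10] count multigraphs with relative error $O(d_1^3/m)$ when $d_1=o(m^{1/3})$, and a ratio of two such counts gives $\chi_{ij}$ to that accuracy. McKay and McLeod [15] count dense regular multigraphs. Neither range includes dense sequences with hubs.

A third approach is entropy maximization. The system (1.1) is the likelihood equation of a model with independent geometric multiplicities [9, 12], whose nonequivalence with $\eta_d$ is studied in [17]. The bipartite counterpart of $\hat\omega$ is Barvinok's typical table [1]. Barvinok and Hartigan [2] count tables whose typical entries are comparable. Dittmer, Lyu and Pak [8] estimate individual entries when the margins take two values. Lyu and Mukherjee [14] obtain limiting marginals for tame margins, whose typical entries lie between two positive constants. For simple graphs, Mehrdad [16] dispenses with tameness and obtains an approximation in the cut metric. We know of no earlier entrywise guarantee that allows multiplicities on arbitrarily many scales.

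This article supplies one. Put $2\hat\psi=\sum_k\hat\beta_k$, and suppose that $\hat\beta_1^2\le2\hat\psi$. This is weaker than the well-behavedness condition of [4], and it holds automatically if $d_1=d_2$. We show that
$$\left|\frac{\omega_{ij}}{\hat\omega_{ij}}-1\right|\le\frac{C}{\sqrt{(i\wedge\hat\psi^{1/2})(j\wedge\hat\psi^{1/2})}},\qquad\hat\psi\ge cn,$$
for all $i\ne j$, with absolute constants $c,C>0$. Theorem 4.3 gives a finer bound. It applies to every degree sequence, with a constant that depends only on how strongly the first node dominates the second.

Like Liebenau and Wormald [13], we compare the numbers of realizations of nearby degree sequences. We show that these numbers vary smoothly around any sequence that is nearly a mode of the geometric model. A penalized maximization, in the spirit of comparison arguments for viscosity solutions [6], then shows that $d$ is such a sequence.

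### 1.1. Outline

Section 2 introduces the geometric model and the configuration models embedded in it. Section 3 expands the moments at a near-mode. Section 4 proves the main theorem. Section 5 examines its limits through examples, and Section 6 discusses open questions. Three longer proofs are given in the appendices.

## 2. Random Multigraphs with Fixed and Expected Degrees

By Hakimi's theorem [11], an integer vector $g$ is the degree sequence of a loopless multigraph if and only if its sum is even and it lies in the cone
$$\mathcal K=\Big\{g:0\le g_k\le\tfrac12\textstyle\sum_lg_l\text{ for all }k\Big\}.$$
By scaling, $\mathcal K$ is the cone generated by the vectors $e_{ij}$. The next lemma is standard convex duality; see [12].

**Lemma 2.1.** *There is a unique $x\in(0,\infty)^n$ such that $q_{ij}=x_ix_j<1$ for $i\ne j$ and the numbers $z_{ij}=q_{ij}/(1-q_{ij})$ satisfy $\sum_{j\ne i}z_{ij}=d_i$. Moreover, $x_1\ge\dots\ge x_n$ and $x_1^2\le d_1^2/(2m-2d_1)$.*

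*Proof.* As $d$ is interior to $\mathcal K$, the polytope $\{y\ge0:\sum_{i<j}y_{ij}e_{ij}=d\}$ contains a positive point. The strictly concave function $\sum_{i<j}[(1+y_{ij})\log(1+y_{ij})-y_{ij}\log y_{ij}]$ has infinite slope at zero coordinates, so its unique maximizer on the polytope is positive. The Lagrange conditions, which are necessary and sufficient, read $y_{ij}/(1+y_{ij})=x_ix_j$. These products determine $x$ because $n\ge3$.

The difference $d_i-d_j=\sum_{k\ne i,j}(z_{ik}-z_{jk})$ has the sign of $x_i-x_j$. Finally, sum $x_1^2z_{kl}\le z_{1k}z_{1l}$ over distinct $k,l\ge2$. ∎

Let $S=\sum_kx_k$. Then $\hat\beta=Sx$ is the unique positive solution of (1.1) with $\hat\omega>0$. We have $\hat\omega_{ij}=z_{ij}$, $f_{ij}(\hat\beta)=q_{ij}$ and $2\hat\psi=S^2$. Always $x_2<1$, but $x_1$ may exceed $1$.

**Definition 2.2 (Tempered sequences).** For $\kappa\ge1$, the sequence $d$ is *$\kappa$-tempered* if $x_1(1-x_2)\le\kappa(1-x_1x_2)$.

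Every sequence is $\kappa$-tempered for some $\kappa$. It is $1$-tempered exactly when $x_1\le1$, that is, when $\hat\beta_1^2\le2\hat\psi$. Either $d_1=d_2$ or $d_1^2+2d_1\le2m$ suffices for this.

From now on $d$ is $\kappa$-tempered. Unless stated otherwise, positive constants $c,C$ and those implicit in $O$ and $\asymp$ depend only on $\kappa$.

**Definition 2.3 (Scales and effective ranks).** Put $s_k=1/(1-x_k)$ for $k\ge2$, and $s_1=s_2$. Define
$$V(t)=\sum_lx_l(t\wedge s_l)^2,\qquad\nu_k=\frac{V(s_k)}{s_k^2},\qquad\epsilon_{ij}=\frac{x_1}{\sqrt{\nu_i\nu_j}}.$$

The function $V(t)$ is nondecreasing, and $V(t)/t^2$ is nonincreasing.

**Lemma 2.4.**

- (a) *$1+z_{kl}\asymp s_k\wedge s_l$, $\ c/S\le x_k\le\kappa$, and $n\le CS^2$.*
- (b) *$x_1\vee\frac14(k\wedge S)\le\nu_k\le S$.*
- (c) *Each level $\Lambda_u=\{k:2^u\le s_k<2^{u+1}\}$ satisfies $\sum_{k\in\Lambda_u}x_k/\nu_k\le4$.*

*Proof.* For $k<l$ we have $(1-x_l)/\kappa\le1-x_kx_l\le2(1-x_l)$. This is immediate unless $k=1$ and $x_1>1$. In that case $(1-t)/(1-x_1t)$ is at least $1$ and increasing on $[0,x_2]$, so Definition 2.2 gives both the lower bound and $x_1\le\kappa$. For $k\ge2$ it follows that $1\le d_k\le\kappa x_ks_kS$. Hence $x_k\ge1/(1+\kappa S)$, and summing over $k$ completes (a).

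For (b), if $x_k\ge\frac12$ then $\nu_k\ge\sum_{l\le k}x_l\ge k/2$. Otherwise $s_k\le2$ and $\nu_k\ge S/4$. The other two bounds are immediate. For (c), note that $\nu_k\ge\frac14\sum_{l\in\Lambda_u}x_l$ when $k\in\Lambda_u$. ∎

Fix $\theta>0$ such that $\kappa\theta$ is a sufficiently small absolute constant. Call node $k$ *light* if $x_k\le\theta$ and *heavy* otherwise, and write $L$ and $H$ for the two sets. When $S\ge1$, light nodes satisfy
$$s_k\le2,\qquad x_kS/2\le d_k\le2x_kS,\qquad q_{kl}\le\kappa\theta\quad\text{for all }l\ne k.\tag{2.1}$$
If any node is heavy, then $x_1\asymp1$.

### 2.1. The Geometric Model

Under $\mathbb P$, let the $w_{ij}$ be independent with $\mathbb P(w_{ij}\ge s)=q_{ij}^s$. Let $D$ be the degree vector, and put $\pi(b)=\mathbb P(D=b)$ for $b\in\mathbb Z^n$. The probability of a multigraph is proportional to $x^D$, so conditioning on $D=a$ yields $\eta_a$.

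Given $a$ with $\pi(a)>0$, write $\rho(v)=\pi(a-v)/\pi(a)$. Memorylessness gives
$$\eta_a(w_{ij}\ge s)=q_{ij}^s\rho(se_{ij}),\qquad\omega_{ij}(a)=\sum_{s\ge1}q_{ij}^s\rho(se_{ij}),\tag{2.2}$$
where $\omega_{ij}(a)$ is the mean under $\eta_a$. Adding a fixed multigraph is injective, so
$$\pi(b+g)\ge x^g\pi(b)\quad\text{for every integer }g\in\mathcal K\text{ with even sum}.\tag{2.3}$$
We will combine this with the inequality $q_{ij}^{z_{ij}}\ge e^{-1}$.

### 2.2. Poisson Layers

For an integer $\tau\ge1$,
$$\frac1{1-t}=(1+t+\dots+t^{\tau-1})\exp\sum_{k\ge1}\frac{t^{k\tau}}k.$$
We may therefore write the multiplicity of a pair $e$ as $w_e=\tau\xi_e+w_e'$, where $\xi_e$ is Poisson with mean $q_e^\tau$ and $w_e'\ge0$ is independent of $\xi_e$.

**Definition 2.5 (Layers).** A *layer* of scale $\tau$ on a node set $I$ is the multigraph $(\xi_e)$ in one of two settings.

- The *full layer* has $I=\{1,\dots,n\}$ and $\tau=1$, and uses all pairs.
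- A *heavy layer* has $I\subseteq H$, $|I|\ge3$ and $\tau\le\min_{k\in I}s_k$. It uses all pairs in $I$ except possibly one.

The *size* of the layer is $r=\sum_{k\in I}x_k^\tau$.

The full layer has size $S$. In any layer $x_k^\tau\asymp1$ for heavy $k\in I$, because $t^{1/(1-t)}\ge t/e$ on $(0,1)$ and $x_2\le x_1<1/x_2$. Thus a heavy layer has $r\asymp|I|$.

Let $g$ be the degree vector of a layer, and put
$$M=|g|,\qquad\Delta=\max_kg_k,\qquad Y_k=\frac{g_k}{x_k^\tau\sqrt M}.$$
Let $Q(g)$ count the loopless configurations [3], that is, the perfect matchings of $g_k$ labeled stubs at each node $k$ with no pair inside a node. A multigraph $\xi$ arises from $\prod g_k!/\prod\xi_e!$ configurations. So the law of $g$ is
$$\mu(g)\propto Q(\bar g)\prod_k\frac{x_k^{\tau g_k}}{g_k!},$$
where $\bar g$ is obtained from $g$ by merging the two nodes of the omitted pair, if there is one. We estimate $Q$ by a standard switching argument.

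**Lemma 2.6.** *If $g\ge0$ has even sum $M\ge20\Delta>0$, then $Q(g+e_i+e_j)/Q(g)=M+O(\Delta)$ for all $i,j$, equal or not. The implicit constant is absolute.*

*Proof.* Call the new stubs $\alpha,\alpha'$. In a configuration of $g$, choose an oriented pair $(\gamma,\gamma')$ with $\gamma$ not at $i$ and $\gamma'$ not at $j$, and replace it by $\alpha\gamma$ and $\alpha'\gamma'$. There are between $M-2\Delta$ and $M$ choices, and the operation is injective. The ratio is therefore at least $M-2\Delta$, with no hypothesis on $\Delta$.

The image omits only configurations in which $\alpha,\alpha'$ are paired together or have partners at a common node. By the lower bound, the first event has probability at most $1/(M-2\Delta)$. Conditioning on the partner of $\alpha$ and using the lower bound again, the second has probability at most $\Delta/(M-2-2\Delta)$. The ratio is thus at most $M/(1-O(\Delta/M))$. ∎

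Put $R_v=\mu(g-v)/\mu(g)$. Suppose that $g$ and $g-v$ are nonnegative with even sums, and that $\Delta+|v|\le M/100$. Adding and then removing stubs two at a time gives
$$R_v=\prod_k\frac{g_k!}{(g_k-v_k)!}\big(x_k^\tau\sqrt M\big)^{-v_k}\cdot\exp O\Big(\frac{|v|(\Delta+|v|)}M\Big),\tag{2.4}$$
with an absolute constant. Since $D-\tau g$ is independent of $g$, any set $\mathcal E$ on which $\mu>0$ satisfies
$$\mathbb E[R_v;\ g\in\mathcal E,\ D=b]=\mathbb P(g+v\in\mathcal E,\ D=b-\tau v)\le\pi(b-\tau v).\tag{2.5}$$
The same identity holds jointly for layers that use disjoint sets of pairs.

Call $g$ *regular* if $M\ge r^2/8$, all $Y_k\le6$, and $\frac12\le Y_k\le2$ for heavy $k\in I$. Since $\sqrt M=\sum_kx_k^\tau Y_k$, a regular $g$ has $\sqrt M\le6r$ and $g_k\le36x_k^\tau r$, with $g_k\ge cr$ for heavy $k$. Define
$$\Pi(b)=\sup\big\{e^{-|\operatorname{supp}u|}\,\pi(b+u):u\in\mathbb Z^n,\ \operatorname{supp}u\subseteq H\big\}.$$

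**Lemma 2.7.** *Suppose that $b_k=d_k$ for all light $k$. Every layer of size $r\ge C$ satisfies*
$$\mathbb P(g\text{ is not regular},\ D=b)\le e^{-cr}\,\Pi(b).$$

The proof is in Appendix A.

## 3. A Variational Approach to Model Moments

By (2.2), our task is to show that $\rho$ is close to $1$. We begin with sequences at which $\rho$ is merely bounded above.

**Definition 3.1 (Admissible sequences).** A vector $a$ is *$B$-admissible* if $a_k=d_k$ for all light $k$, $\pi(a)>0$, and $\Pi(a)\le B\pi(a)$. A heavy node $i$ is a *peak* of $a$ if $\rho(2se_i)\le1$ for all $s\in\mathbb Z$.

In this section and in Section 4.1, $a$ is $B$-admissible. Constants may also depend on $B$, and $S$ exceeds a sufficiently large such constant.

### 3.1. Second Differences

**Lemma 3.2.** *Let $i\le j$ be heavy, let $v=e_i\pm e_j$, and let $u\in\mathbb Z^n$ be supported on $\{i,j\}$. For every integer $s\ge1$,*
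$$|\rho(u+sv)-2\rho(u)+\rho(u-sv)|\le\frac{Cs^2}{V(s\wedge s_j)}\le\frac{C(1+s/s_j)^2}{\nu_j}.$$

*Proof.* The second inequality follows from the monotonicity of $V(t)/t^2$. Put $\nu=V(s\wedge s_j)/s^2$. The three values of $\rho$ are at most $e^2B$, so we may assume that $\nu$ is large.

We first choose layers that contain $i$ and $j$ and use disjoint sets of pairs. Their scales $\tau_p$ and sizes $r_p$, together with positive integers $l_p$, will satisfy
$$\sum_pl_p\tau_p=s,\qquad\varepsilon:=\sum_p\frac{l_p^2}{r_p}\le\frac C\nu.\tag{3.1}$$
If light nodes contribute at least a quarter of $V(s\wedge s_j)$, then $\nu s^2\le16S$. The full layer with $l_1=s$ then suffices.

Otherwise, put $t_k=s\wedge s_j\wedge s_k$, so that $\sum_{k\in H}x_kt_k^2\ge\frac34\nu s^2$. Cut the ordered list $H\setminus\{i,j\}$ into consecutive blocks of sizes $n_\alpha=2^\alpha n_0$, $\alpha\ge0$, where $n_0=2\lfloor\nu/(20\kappa)\rfloor$. Discard an incomplete last block. Let $T_\alpha$ be the least $t_k$ in block $\alpha$, and put $W=\sum_\alpha n_\alpha T_\alpha^2$. Nodes in the block following $\alpha$, complete or not, have $t_k\le T_\alpha$. Hence
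$$\tfrac34\nu s^2\le\kappa(n_0+2)s^2+2\kappa W,$$
and so $W\ge c\nu s^2$.

Write $s=\sum_\alpha m_\alpha$ with integers $0\le m_\alpha\le1+sn_\alpha T_\alpha^2/W$. Each half of block $\alpha$, together with $\{i,j\}$, carries a heavy layer that omits the pair $\{i,j\}$. Divide $m_\alpha$ by $\lfloor T_\alpha\rfloor$. Give one layer the scale $\lfloor T_\alpha\rfloor$, with $l_p$ equal to the quotient. Give the other the remainder as its scale, with $l_p=1$. Drop any layer with $l_p\tau_p=0$. Then
$$\varepsilon\le C\sum_\alpha\frac{1+m_\alpha^2/T_\alpha^2}{n_\alpha}\le\frac C{n_0}+\frac{Cs^2}W\le\frac C\nu,$$
which proves (3.1). In particular, every $r_p\ge1/\varepsilon$ is large.

Let $\mathcal E$ be the event that all these layers satisfy the regularity conditions with $8,6,\frac12,2$ relaxed to $9,7,\frac13,3$. Put $J=\lfloor\varepsilon^{-1/2}\rfloor$. For an integer $|t|\le J$, let $R^{(t)}$ be the product over $p$ of the ratio $R_{tl_pv}$ of layer $p$. Since $|t|l_p\le\sqrt{r_p}$, formula (2.4) gives
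$$R^{(t)}=Z^te^{O(t^2\varepsilon)}\quad\text{on }\mathcal E,$$
where $Z$ is the product over the layers of $Y^{l_pv}$. Using $\cosh(Jy)-1\ge J^2(\cosh y-1)$, we obtain
$$|R^{(1)}+R^{(-1)}-2|\le C\varepsilon\,(Z^J+Z^{-J})\le C\varepsilon\,\big(R^{(J)}+R^{(-J)}\big).\tag{3.2}$$

A regular vector shifted by $tl_pv$ satisfies the relaxed conditions. So (2.5) and Lemma 2.7 give
$$\frac{\mathbb E[R^{(t)};\ \mathcal E,\ D=a-u]}{\pi(a)}=\rho(u+tsv)+O\Big(\sum_pe^{-cr_p}\Big)=\rho(u+tsv)+O(\varepsilon).$$
Take expectations in (3.2) and use $\rho(u\pm Jsv)\le e^2B$. ∎

### 3.2. First-Order Expansions

For $i\le j$, define
$$\gamma_{ij}=\gamma_{ji}=x_1s_j\int_{s_j/2}^{s_i}\frac{dt}{V(t)}.$$

**Lemma 3.3.** *For $i\le j$ we have $x_1/\nu_j\asymp\gamma_{jj}\le\gamma_{ij}\le C\epsilon_{ij}$. For every $k$, $\sum_{l\ne k}z_{kl}\gamma_{kl}\le Cx_1x_ks_k$.*

*Proof.* On $[s_j/2,s_j]$ we have $V(t)\asymp s_j^2\nu_j$. On $[s_j/2,s_i]$ we have $V(t)\ge\frac18(s_j^2\nu_j+t^2\nu_i)$. Integrating gives the first claim.

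For the second, use $z_{kl}\le Cx_kx_l(s_k\wedge s_l)$ and exchange the sum and the integral. Consider the sum of $x_l(s_k\wedge s_l)^2$ over those $l$ whose interval of integration contains $t$. It is at most $4V(t)$ if $t\le s_k$, and at most $(s_k/t)^2V(t)$ if $t>s_k$. Dividing by $V(t)$ and integrating gives at most $5s_k$. ∎

**Lemma 3.4 (Heavy pairs).** *There are numbers $h_i$, $i\in H$, with $|h_i|\le C/s_i$, such that for all integers $s\ge0$,*
$$\rho(2se_i)=1+2sh_i+O\big((1+s/s_j)^2\gamma_{ij}\big)\qquad(\text{all }j\ge i),\tag{3.3}$$
$$\rho(se_{ij})=1+s(h_i+h_j)+O\big((1+s/s_j)^2\gamma_{ij}\big)\qquad(\text{heavy }j>i).\tag{3.4}$$
*If $i$ is a peak, then $h_i=0$, and $\gamma_{ij}$ may be replaced by $\gamma_{jj}$.*

*Proof.* Put $F(s)=\rho(2se_i)$. If $i$ is a peak, then $0\le1-F(s)\le2-F(s)-F(-s)$. Lemma 3.2 gives (3.3) in the stronger form.

Otherwise we follow the proofs of the Marchaud and Whitney inequalities [7]. For $t$ a power of two, put $\lambda_t=(F(t)-1)/t$. Lemma 3.2 gives $|\lambda_{2t}-\lambda_t|\le Ct/V(t\wedge s_i)$. Let $t_k$ be the largest power of two not exceeding $s_k$, and set $h_i=\lambda_{t_i}/2$. Since $F$ is bounded, $|h_i|\le C/s_i$.

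Let $t$ be the least power of two with $t\ge s\vee t_j$. Summing the dyadic increments gives
$$|\lambda_{t_j}-2h_i|\le C\gamma_{ij}/s_j,\qquad|\lambda_t-\lambda_{t_j}|\le Ct/V(s_j).$$
The function $\phi(y)=F(y)-1-y\lambda_t$ vanishes at $0$ and $t$. Let $y$ maximize $|\phi|$ on $\{0,\dots,t\}$. The second difference at $y$ with step $y\wedge(t-y)$ has modulus at least $|\phi(y)|$. Hence $|\phi(s)|\le Ct^2/V(s_j)$. These three bounds prove (3.3).

Finally, apply Lemma 3.2 with $u=se_{ij}$ and $v=e_i-e_j$. It compares $\rho(se_{ij})$ with the average of $\rho(2se_i)$ and $\rho(2se_j)$, and (3.4) follows. ∎

Admissibility assumes nothing about changes to light degrees, which may be as small as $1$. Light nodes therefore need a separate argument, given in Appendix B.

**Lemma 3.5 (Pairs with a light node).** *There are numbers $y_k\in[\frac1{24},6]$ such that, whenever $i<j$ and $j$ is light,*
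$$\sum_{s\ge1}s\,\big|q_{ij}^s\rho(se_{ij})-(q_{ij}y_iy_j)^s\big|\le Cq_{ij}\,x_1/S.$$
*For heavy $k$, $\ \log y_k=\frac12(\rho(2e_k)-1)+O(1/S)$.*

Put $h_j=\log y_j$ for light $j$. Taking $s=1$ in (3.3) gives
$$\log(y_iy_j)=h_i+h_j+O(\gamma_{ij})\qquad(i<j,\ j\text{ light}).\tag{3.5}$$
For every pair $i<j$ we now have
$$\omega_{ij}(a)-z_{ij}=c_{ij}(h_i+h_j)+O(z_{ij}\gamma_{ij}),\qquad c_{ij}\asymp x_ix_js_j^2.\tag{3.6}$$
For heavy pairs, sum (3.4) against $q_{ij}^s$ and take $c_{ij}=z_{ij}(1+z_{ij})$. For the remaining pairs, apply Lemma 3.5, (3.5), and the mean value theorem for $t\mapsto q_{ij}e^t/(1-q_{ij}e^t)$. In both cases $\gamma_{jj}$ may replace $\gamma_{ij}$ when $i$ is a peak.

## 4. Accuracy of the Estimator

### 4.1. Stability of the Degree Equations

Summing (3.6) along rows gives a linear system for $h$. The next lemma, proved in Appendix C, bounds its solution uniformly in the number of scales.

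**Lemma 4.1.** *Let $c_{kl}=c_{lk}\asymp x_kx_l(s_k\wedge s_l)^2$ and $h\in\mathbb R^n$. Suppose that each $k$ satisfies one of the following:*

- (i) *$|h_k|\le C/(s_k\nu_k)$;*
- (ii) *$\nu_k\ge4\kappa$ and $\big|\sum_{l\ne k}c_{kl}(h_k+h_l)\big|\le Cx_ks_k$.*

*Then, with a larger constant, every $k$ satisfies* (i) *and $\sum_{l\ne k}c_{kl}(|h_k|+|h_l|)\le Cx_ks_k$.*

**Proposition 4.2.** *Let $a$ be $B$-admissible, and suppose that every heavy node $k$ with $a_k\ne d_k$ is a peak. Then, for all $i<j$ and all $k$:*

- (a) *$|\rho(e_{ij})-1|\le C\epsilon_{ij}$ and $\sum_{s\ge1}(1+s/s_j)\,q_{ij}^s\,|\rho(se_{ij})-1|\le Cz_{ij}\epsilon_{ij}$;*
- (b) *$|a_k-d_k|\le Cs_k$;*
- (c) *if $i$ is a peak, then $\sum_{l\ge j}|\omega_{il}(a)-z_{il}|\le Cs_j$.*

*Proof.* By (3.6) and Lemma 3.3,
$$a_k-d_k=\sum_{l\ne k}c_{kl}(h_k+h_l)+O(x_1x_ks_k).$$
Apply Lemma 4.1 to $h/x_1$. Peaks, and heavy nodes with $\nu_k<4\kappa$, satisfy (i) by Lemma 3.4. All other nodes have $a_k=d_k$ and satisfy (ii), since light nodes have $\nu_k\ge S/4$. This proves (b) and gives $|h_k|\le Cx_1/(s_k\nu_k)$.

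Since $\nu_i\le\nu_j$ and $s_j^2\nu_j\le s_i^2\nu_i$, we obtain $s_j(|h_i|+|h_j|)\le C\epsilon_{ij}$. Also $\gamma_{ij}\le C\epsilon_{ij}$. Part (a) now follows from (3.4) for heavy pairs, and from Lemma 3.5 and (3.5) for the rest.

If $i$ is a peak and $l>i$, then (3.6) gives $|\omega_{il}(a)-z_{il}|\le Cx_ls_l/\nu_l$. Summing level by level with Lemma 2.4(c) proves (c). ∎

### 4.2. First and Second Moments

**Theorem 4.3.** *For each $\kappa\ge1$ there is a constant $C$ such that, for every $n$, every $\kappa$-tempered sequence $d$, and all $i\ne j$,*
$$\left|\frac{\omega_{ij}}{\hat\omega_{ij}}-1\right|+\left|\frac{\chi_{ij}}{f_{ij}(\hat\beta)}-1\right|+\left|\frac{\sigma_{ij}^2}{\hat\omega_{ij}(1+\hat\omega_{ij})}-1\right|\le C\epsilon_{ij}=\frac{Cx_1}{\sqrt{\nu_i\nu_j}}.$$

*Proof.* It suffices to prove the estimates of Proposition 4.2(a) at $a=d$. The theorem then follows from (2.2), the identity $w^2=\sum_{s=1}^w(2s-1)$, and Lemma 2.4, which gives $s_j\asymp1+z_{ij}$ for $i<j$ and $\epsilon_{ij}\le1$. For large $S$, we therefore need only show that $d$ is $B$-admissible for some $B=B(\kappa)$.

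*Step 1: a penalized mode.* We choose a large constant $A$, then a large integer $K\ge4A$, and take $S$ large in terms of both. Let $T$ be the set of heavy nodes $k\le K$. Among integer vectors that agree with $d$ on $L$, let $a$ maximize
$$\pi(a)\exp\Big(-A\sum_{k\in H\setminus T:\ a_k\ne d_k}\frac1{\nu_k}\Big).$$
A maximizer exists because $\pi$ is summable and $\pi(d)>0$.

Each penalty $A/\nu_k$ is at most $1$ by Lemma 2.4(b), so $a$ is $1$-admissible. Changing coordinates in $F=T\cup\{k:a_k\ne d_k\}$ cannot increase the penalty. Hence $\rho(u)\le1$ for every $u$ supported on $F$, and all nodes of $F$ are peaks. Lemma 3.2 and Proposition 4.2 therefore apply to $a$, with constants independent of $A$ and $K$.

*Step 2: $a$ and $d$ agree outside $T$.* Suppose that $k\notin T$ and $s=a_k-d_k\ne0$. Then $k$ is heavy and $1\in T$. Subtracting $se_{1k}$ from $a$ removes the penalty at $k$, so $\rho(se_{1k})\le e^{-A/\nu_k}$. Also $\rho(-se_{1k})\le1$. Proposition 4.2(b) gives $|s|\le Cs_k$, so Lemma 3.2 yields
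$$\frac A{2\nu_k}\le2-\rho(se_{1k})-\rho(-se_{1k})\le\frac C{\nu_k}.$$
This is a contradiction once $A>2C$.

*Step 3: $\pi(d)\ge c_K\pi(a)$.* Here $c_K>0$ denotes a constant depending on $\kappa$ and $K$. For pairs in $T$, the bound $\rho\le1$ and (2.2) show that $p_{kl}=z_{kl}-\omega_{kl}(a)$ lies in $[0,z_{kl}]$. By Step 2 and Proposition 4.2(c),
$$d-a=\sum_{k<l\text{ in }T}p_{kl}e_{kl}+u,\qquad\operatorname{supp}u\subseteq T,\qquad|u_k|\le C_0s_{|T|+1},$$
with $C_0$ independent of $K$. Also $\prod q_{kl}^{p_{kl}}\ge e^{-K^2}$.

Suppose first that $|T|<K$. Then node $|T|+1$ is light. The integer vector $u'=d-a-\sum\lfloor p_{kl}\rfloor e_{kl}$ is supported on $T$, has even sum, and satisfies $|u'|\le K(2C_0+K)$. By Lemma 2.7, the full layer is regular with probability at least $\frac12$ given $D=a$. On that event $R_{-u'}\ge c_K$ by (2.4). Thus (2.5) gives $\pi(a+u')\ge c_K\pi(a)$, and (2.3) gives the claim.

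Suppose next that $|T|=K$. Put $\tau=\lfloor s_K\rfloor$, fix an even integer $\ell\ge4C_0$, and let $v=\ell\sum_{k\in T}e_k$. The heavy layer of scale $\tau$ on $T$ has size $r\asymp K$. For large $K$ it is regular with probability at least $\frac12$ given $D=a$. In that case $g_k\ge2\ell$ on $T$, and (2.4) gives $R_v\ge c_K$. So $\pi(a-\tau v)\ge c_K\pi(a)$.

The coordinates of $u+\tau v$ on $T$ lie in $[\ell\tau/2,3\ell\tau/2]$, so $u+\tau v\in\mathcal K$. Hence $d-a+\tau v$ is an integer point of $\mathcal K$ with even sum. Since $x_k^\tau\asymp1$ on $T$, we have $x^{d-a+\tau v}\ge c_K$. The claim again follows from (2.3).

Steps 2 and 3 give $\Pi(d)\le e^K\Pi(a)=e^K\pi(a)\le B\pi(d)$, as required.

*Step 4: bounded $S$.* If $S\le C$, then $n\le C$ and $\epsilon_{ij}\ge c$ by Lemma 2.4. Let $a$ maximize $\pi$. Then $0\le\omega_{kl}(a)\le z_{kl}$ for all pairs, and $d-a=\sum_{k<l}(z_{kl}-\omega_{kl}(a))e_{kl}$. By (2.3), $\pi(d)\ge e^{-n^2}\pi(a)$. The function $\rho$ based at $d$ is therefore bounded by a constant, which suffices. ∎

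**Corollary 4.4.** *Let $d$ be $\kappa$-tempered.*

- (a) *The relative errors in Theorem 4.3 are at most $C/\sqrt{(i\wedge S)(j\wedge S)}$, where $S=(2\hat\psi)^{1/2}\ge c\sqrt n$. Their mean over all pairs is at most $C/S\le C/\sqrt n$.*
- (b) *If $d_1^2\le m/2$, the relative errors are $O(d_1/m)$, with an absolute constant.*
- (c) *For $i<j$, put $\delta=(1+\hat\omega_{ij})/\sqrt{\nu_iS}$. If $\delta\le c$, then the true vector $\beta$ satisfies*
$$\omega_{ij}=\frac{f_{ij}(\beta)}{1-f_{ij}(\beta)}\big(1+O(\epsilon_{ij}+\delta)\big).$$

*Proof.* Part (a) follows from Lemma 2.4, the bound $\sum_k(k\wedge S)^{-1/2}\le2\sqrt n+n/\sqrt S$, and $S\le\kappa n$.

In (b), Lemma 2.1 gives $x_1\le d_1/\sqrt m\le2^{-1/2}$, so we may take $\kappa=1$. Then $s_k\le4$, $\nu_k\ge S/16$ and $m\le S^2$. Hence $\epsilon_{ij}\le16d_1/m$.

For (c), Lemma 2.4(b) gives $\sum_kx_k\nu_k^{-1/2}\le C\sqrt S$. Summing the estimate for $\chi_{ik}$ yields $\beta_i=x_iS\,(1+O((\nu_iS)^{-1/2}))$, and then $\sum_i\beta_i=S^2(1+O(1/S))$. Thus $f_{ij}(\beta)=q_{ij}(1+O((\nu_iS)^{-1/2}))$. Passing to odds multiplies this relative error by $O(1+z_{ij})$. ∎

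Part (a) bounds the mean relative error that [4] measures by simulation. Part (b) improves both the range and the error term obtained by dividing the counts of [10]. Part (c) is an unconditional form of the approximation in the main theorem of [4]. Some restriction on $\hat\omega_{ij}$ is needed in (c), because regular sequences of any degree have $f_{ij}(\beta)/(1-f_{ij}(\beta))\le n-1$. The estimator $\hat\omega$ needs no such restriction.

## 5. Examples

### 5.1. Two Hubs

Take two nodes of degree $k$ and an even number $N\asymp k^2$ of nodes of degree $1$. This sequence is $1$-tempered, and $S\asymp k\asymp\sqrt n$. Choosing the neighbors of the hubs and matching the remaining leaves gives
$$\frac{\eta_d(w_{12}=t+1)}{\eta_d(w_{12}=t)}=\frac{(k-t)^2}{N-2k+2t+2}.\tag{5.1}$$
For the estimator, write $z=z_{12}$. Then $z_{13}=(k-z)/N$ and $z_{34}=(N-2k+2z)/(N(N-1))$. The identity $q_{12}=q_{13}^2/q_{34}$ becomes
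$$\frac z{1+z}=\frac{(k-z)^2}N\big(1+O(k^{-2})\big).\tag{5.2}$$

If $N=2k^2$, the ratio (5.1) is $\frac12\big(1+(1-2t)/k+O((1+t^2)/k^2)\big)$, and it is at most $\frac23$ for large $k$. To first order, the law of $w_{12}$ is proportional to $2^{-t}(1+(2t-t^2)/k)$. Together with (5.2), this gives
$$\omega_{12}=1-6/k+O(k^{-2}),\qquad\hat\omega_{12}=1-4/k+O(k^{-2}).$$
Here $\nu_1=\nu_2\asymp k$, so the relative error has order exactly $\epsilon_{12}\asymp n^{-1/2}$.

If $N=k^2$, then (5.1) shows that $w_{12}/\sqrt k$ has uniformly Gaussian tails and a limiting density proportional to $e^{-y^2}$ on $y\ge0$. Hence $\omega_{12}\sim\sqrt{k/\pi}$, whereas (5.2) gives $\hat\omega_{12}\sim\sqrt{k/2}$. The relative error does not vanish, in agreement with $\nu_1=\nu_2\asymp1$. For a leaf $j$ we have $\nu_j\asymp k$, and
$$\frac{\omega_{1j}}{\hat\omega_{1j}}-1=\frac{\hat\omega_{12}-\omega_{12}}{k-\hat\omega_{12}}\asymp k^{-1/2}\asymp\epsilon_{1j}.$$
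So the bound is also attained when the two effective ranks are very different.

### 5.2. One Dominant Hub

Take $N$ nodes of degree $2$, $N$ nodes of degree $1$, and a hub of degree $3N-2$. Exactly one edge avoids the hub, and it determines the multigraph. So $\omega_{ij}$ is the same for all pairs with $i,j\ge2$.

The $z_{ij}$ of these pairs sum to $1$, so each is $O(N^{-2})$ by symmetry. Thus $z_{1j}\to d_j$, and $x_1x_j$ tends to $\frac23$ or $\frac12$. The estimate for two nodes of degree $2$ is therefore asymptotically $16/9$ times that for two nodes of degree $1$. The constant in Corollary 4.4(a) must consequently depend on $\kappa$.

A similar example disproves the regularity conjecture of [4], which asserts in particular that $\|\beta(d+e_{ij})-\beta(d)\|_\infty\le1$ for all degree sequences. The star with $k$ leaves has $\beta_1=k$. Raise the degrees of two leaves by one. Then one uniformly chosen pair of leaves forms an edge, and $\beta_1=k-2(k-2)/k$. The change is $2-4/k$, which exceeds $1$ for $k\ge5$.

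## 6. Discussion

For tempered sequences, the accuracy of (1.1) is controlled by the effective ranks $\nu_k$, which can be computed along with the estimator. At any density, the relative error for a pair tends to zero as soon as one of its nodes has rank tending to infinity. For pairs of bounded effective rank the theorem gives only an upper bound within a constant factor, and Section 5.1 shows that errors of constant order do occur there.

Several questions remain. We have not tried to make the constants small, so the theorem gives rates rather than numerical certificates for a particular data set. We have not determined the best dependence on $\kappa$, or whether the rate $n^{-1/2}$ for the mean relative error is attained. It would also be useful to extend the method to bipartite and directed multigraphs, where the linear system of Lemma 4.1 has a null direction.

## Appendix A. Proof of Lemma 2.7

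Let $I'=I\cap H$, so that $|I'|\le Cr$. For a heavy layer, let $G=\tau g$ and let $\mathcal C$ be the sure event. For the full layer, let $G$ be the degree vector contributed by all the $\xi_e$ together with the $w_e'$ of pairs meeting $L$, and let $\mathcal C$ be the event that $G$ agrees with $d$ on $L$.

In both cases $D'=D-G$ is independent of the variables that make up $G$, and $\{D=b\}\subseteq\mathcal C$. The values of $G$ on $\mathcal C$ differ only on $I'$. The number $Z$ of layer edges inside $I'$ is Poisson with mean at most $r^2/2$, and is independent of $\mathcal C$.

*Step 1: transference.* This step is a localized form of the transference used in [1, 8, 14]. Let $\pi^*$ be the maximum of $\mathbb P(D'=b-y)$ over values $y$ of $G$ on $\mathcal C$, attained at $y^*$. An event $\mathcal E$ determined by $g$ has $\mathbb P(\mathcal E,D=b)\le\mathbb P(\mathcal E\cap\mathcal C)\,\pi^*$.

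Given $\mathcal C$, we have $Z\le r^2$ with probability at least $\frac12$. The coordinates of $G/\tau$ on $I'$ are then integers in $[0,3r^2]$, by (2.1). So some value $y_0$ has $\mathbb P(G=y_0)\ge r^{-Cr}\mathbb P(\mathcal C)$. Hence
$$r^{-Cr}\,\mathbb P(\mathcal C)\,\pi^*\le\pi(b-y^*+y_0)\le e^{|I'|}\Pi(b),$$
and therefore
$$\mathbb P(\mathcal E,D=b)\le r^{Cr}\,\mathbb P(\mathcal E\mid\mathcal C)\,\Pi(b).\tag{A.1}$$

*Step 2: $\mathbb P(\mathcal C)\ge e^{-C_1r^2}$ with $C_1$ absolute.* Only the full layer needs an argument. Choose $g$ with even sum, agreeing with $d$ on $L$, such that $x_kS/2\le g_k\le2x_kS$ for all $k$. List the stubs node by node and match the first half to the second. At most one node meets both halves. Matching its first-half stubs before the others shows that $Q(g)\ge(M/2-\Delta)!$. Thus
$$\mu(g)\ge e^{-S^2/2}\,(M/2-\Delta)!\,(2S)^{-M}.$$
Here $S^2/2\le M\le2S^2$ and $\Delta\le2\kappa S$. Independently, all $w_e'$ on pairs meeting $L$ vanish with probability at least $\prod_{e\cap L\ne\emptyset}(1-q_e)\ge e^{-S^2}$. Stirling's formula gives the claim for large $S$.

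*Step 3: coarse bounds.* Fix a small absolute $\delta>0$. We claim that
$$\mathbb P\big(M<r^2/8\text{ or }\Delta>\delta r^2\ \big|\ \mathcal C\big)\le e^{-cr^2}.\tag{A.2}$$
Each $g_k$ is Poisson with mean at most $Cr$, and $|I|\le Cr^2$. So $\mathbb P(\Delta>\delta r^2)\le Cr^2(C/r)^{\delta r^2}$, which suffices by Step 2.

If $\sum_{k\in I'}x_k^\tau\ge r/2$, then $\mathbb EZ\ge r^2/10$. Since $M\ge2Z$, a Poisson tail bound finishes the proof of (A.2).

Otherwise the layer is full and $\sum_{k\in L}d_k\ge S^2/4$. Let $X$ be the sum of $w_e'$ over pairs meeting $L$. On $\mathcal C$ we have $M\ge S^2/4-2X$. With $t=(\kappa\theta)^{-1/2}$,
$$\mathbb E\,t^X=\exp\sum_{e\cap L\ne\emptyset}\sum_{s\ge2}\frac{(tq_e)^s}s\le\exp\sum_{e\cap L\ne\emptyset}t^2q_e^2\le e^{S^2/2}.$$
Hence $\mathbb P(X\ge S^2/16)\le e^{S^2/2}(\kappa\theta)^{S^2/32}$. This is at most $e^{-(C_1+1)S^2}$ by the choice of $\theta$, and (A.2) follows.

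*Step 4: individual nodes.* Work on the event that $D=b$, $M\ge r^2/8$ and $\Delta\le\delta r^2$. Light nodes have $g_k\le d_k$, so $Y_k\le2\sqrt8<6$.

For heavy $k\in I$, take $p=\lfloor cr\rfloor$ with $c$ so small that $2p\le x_k^\tau\sqrt M/50$. By (2.4) and the smallness of $\delta$, $Y_k>2$ implies $R_{2pe_k}\ge(3/2)^{2p}$. Likewise, $Y_k<\frac12$ implies $R_{-2pe_k}\ge(3/2)^{2p}$. By Markov's inequality and (2.5), each of these events has probability at most $(2/3)^{2p}e\,\Pi(b)$. Sum over $k\in I'$ and combine with (A.1) and (A.2). ∎

## Appendix B. Proof of Lemma 3.5

We use the full layer. Let $\mathbb E_a$ denote expectation given $D=a$. Let $\mathbb E'$ denote expectation given also that $g$ is regular, an event that fails with conditional probability at most $Be^{-cS}$. Variances and standard deviations refer to $\mathbb E'$. Put $y_k=\mathbb E'Y_k$ and $\zeta=x_1/S$. The symbol $C_*$ denotes absolute constants. The main task is to show that
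$$\operatorname{Var}Y_k\le C\zeta\quad\text{for all }k.\tag{B.1}$$

*Step 1: heavy nodes.* If $k$ is heavy, then $\zeta\asymp1/S$. For $p=\lfloor\sqrt S\rfloor$, formula (2.4) gives $R_{\pm2pe_k}\asymp Y_k^{\pm2p}$. By (2.5) and admissibility, $\mathbb E'(Y_k^{2p}+Y_k^{-2p})\le C$. Hence $\mathbb E'(Y_k-1)^2\le C/S$.

As in the proof of Lemma 3.2, (2.4), (2.5) and Lemma 2.7 also give $\rho(2e_k)=\mathbb E'Y_k^2+O(1/S)$. This proves (B.1) for heavy nodes, and the last assertion of the lemma.

*Step 2: a moment formula.* Take a multiset of at most $2\sqrt S$ pairs meeting $L$, with multiplicities $n_e$ and degree vector $v$. Let $\Xi=\prod_e(\xi_e)_{n_e}$, a product of falling factorials. The Poisson factorial moment formula gives
$$\mathbb E_a\Xi=x^v\rho(v),\qquad\mathbb E_a[\Xi\mid g]=x^vR_v.$$
On $D=a$ we have $\Xi\le S^{2\sqrt S}$ by (2.1), while $x^v\ge(c/S)^{4\sqrt S}$. Therefore $\rho(v)=\mathbb E'R_v+O(e^{-cS})$.

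Now apply (2.4), with $\Delta\le36x_1S$, $Y_k\le6$, and $0\le g_k^t-(g_k)_t\le\binom t2g_k^{t-1}$. If $g-v$ has a negative entry, both $R_v$ and $\prod_k(g_k)_{v_k}$ vanish. We obtain
$$\rho(v)=\mathbb E'Y^v+O\bigg(\frac{7^{|v|}}S\Big(x_1+\sum_{k:\,v_k\ge2}\frac1{x_k}\Big)\bigg).\tag{B.2}$$

For pairs $e$ meeting $L$ we have $49q_e\le\frac12$. So (2.2) and (B.2) give $\eta_a(w_e\ge\lfloor\sqrt S\rfloor)\le C2^{-\sqrt S}$, and also $w_e\le S$ surely. In the sums below, terms with $s$ or $s'$ above $\sqrt S$ therefore total less than any fixed power of $1/S$. The same holds for the corresponding terms with $\mathbb E'Y^v$ in place of $\rho(v)$. Since $x_k\ge c/S$, we may apply (B.2) term by term.

*Step 3: light degrees in the layer.* Write $w_e'=\sum_{s\ge2}s\,\xi_{e,s}$, with independent Poisson variables $\xi_{e,s}$ of mean $q_e^s/s$. For light $k$, let $X_k=\sum_{l\ne k}w_{kl}'$, which equals $d_k-g_k$ on $D=a$. With $l,l'\ne k$ and $s,s'\ge2$, the Poisson moment formula gives
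$$\mathbb E_aX_k=\sum_{l,s}q_{kl}^s\rho(se_{kl}),$$
$$\mathbb E_aX_k^2=\sum_{l,s}s\,q_{kl}^s\rho(se_{kl})+\sum_{l,l',s,s'}q_{kl}^sq_{kl'}^{s'}\rho(se_{kl}+s'e_{kl'}).$$
Put $\Phi_k=\sum_{l\ne k}\sum_{s\ge2}(q_{kl}Y_kY_l)^s$. On the regular event, $\Phi_k\le C_*\sum_lq_{kl}^2\le C_*x_k^2x_1S$. Inserting (B.2) and using $\sum_lx_l^2\le x_1S$, we find
$$\mathbb E'X_k=\mathbb E'\Phi_k+O(x_kx_1),\qquad\mathbb E'X_k^2=\mathbb E'\Phi_k^2+O(x_k^2x_1S).$$

As $x_kx_1\le\kappa\theta$, the first estimate and (2.1) give $\mathbb E'g_k\ge x_kS/4$. Since $\sqrt M\le6S$, it follows that $y_k\ge\frac1{24}$. The two estimates together give
$$\operatorname{Var}g_k\le\operatorname{Var}\Phi_k+C(x_kS)^2\zeta.$$
Let $\Gamma=\max_k\operatorname{sd}(Y_k)$. The $l$th summand of $\Phi_k$ is a $C_*q_{kl}^2$-Lipschitz function of $(Y_k,Y_l)\in[0,6]^2$. Hence
$$\operatorname{sd}(g_k)\le x_kS\big(C_*\kappa\theta\,\Gamma+C\sqrt\zeta\big)\qquad(k\in L).\tag{B.3}$$

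*Step 4: closing the estimate.* Put $G=\sum_{k\in L}g_k$ and $U=\sum_{k\in H}x_kY_k$, so that $\sqrt M-G/\sqrt M=U$. For fixed $G\ge0$, the left side has derivative at least $1$ in $\sqrt M$. Two regular outcomes therefore satisfy
$$\big|\sqrt M-\sqrt{M'}\big|\le|U-U'|+3|G-G'|/S.$$
Comparing independent copies and using Step 1 and (B.3), we get $\operatorname{sd}(\sqrt M)\le S(C_*\kappa\theta\,\Gamma+C\sqrt\zeta)$. Since $Y_k=g_k/(x_k\sqrt M)$, it follows that
$$\Gamma\le C_*\kappa\theta\,\Gamma+C\sqrt\zeta.$$
By the choice of $\theta$, $C_*\kappa\theta\le\frac12$. This proves (B.1).

Finally, Taylor's formula and (B.1) give $\mathbb E'(Y_iY_j)^s=(y_iy_j)^s+O(49^s\zeta)$. For $i<j$ with $j$ light, (B.2) then bounds the sum in the lemma by
$$C\zeta\sum_{s\ge1}s(49q_{ij})^s+\frac C{x_jS}\sum_{s\ge2}s(49q_{ij})^s\le Cq_{ij}\zeta.\qquad∎$$

## Appendix C. Proof of Lemma 4.1

Let $u(k)$ be the level of node $k$, and put $m_u(h)=\sum_{k\in\Lambda_u}x_ks_k|h_k|$. Since $c_{kl}\asymp x_ks_k\,x_ls_l\,2^{-|u(k)-u(l)|}$, every vector $h$ satisfies
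$$\sum_{l\ne k}c_{kl}|h_l|\le Cx_ks_k\sup_um_u(h).\tag{C.1}$$
We first show that $\sup_um_u(h)\le C$. By Lemma 2.4(c), nodes satisfying (i) contribute $O(1)$ to each $m_u(h)$. By (C.1), setting their coordinates to zero preserves (ii) at the other nodes, with a larger constant. We may therefore assume that $h$ is supported on nodes satisfying (ii).

The kernel $(s_k\wedge s_l)^2=\int_0^\infty2t\,\mathbf 1(t\le s_k)\mathbf 1(t\le s_l)\,dt$ is positive semidefinite. So any vector $y$ supported on nodes with $\nu_k\ge4\kappa$ satisfies
$$\sum_{k<l}x_kx_l(s_k\wedge s_l)^2(y_k+y_l)^2\ge\sum_kx_ks_k^2(\nu_k-2x_k)y_k^2\ge\frac18\sum_um_u(y)^2.\tag{C.2}$$
The last step uses $\nu_k-2x_k\ge\nu_k/2$, the Cauchy–Schwarz inequality, and Lemma 2.4(c).

We localize at a level $u_0$ with exponential weights, following Combes and Thomas [5]. For small $\delta>0$, put $\phi_k=2^{-\delta|u(k)-u_0|}$ and $y_k=\phi_kh_k$. Then
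$$(y_k+y_l)^2=(h_k+h_l)(\phi_k^2h_k+\phi_l^2h_l)-(\phi_k-\phi_l)^2h_kh_l.$$
Multiply by $c_{kl}$ and sum over pairs. Use (C.2) on the left. On the right, use (ii) and $(\phi_k-\phi_l)^2\le\phi_k\phi_l(2^{\delta|u(k)-u(l)|}-1)$. Writing $m_u=m_u(y)$, we obtain
$$c\sum_um_u^2\le C\sum_u2^{-\delta|u-u_0|}m_u+C\sum_{u,u'}2^{-|u-u'|}\big(2^{\delta|u-u'|}-1\big)m_um_{u'}.$$
The last term is at most $C\delta\sum_um_u^2$, and is absorbed on the left when $\delta$ is a small constant. Cauchy–Schwarz then gives $\sum_um_u^2\le C$. In particular $m_{u_0}(h)=m_{u_0}(y)\le C$, uniformly in $u_0$.

Return now to the original $h$. By (C.1), $\sum_{l\ne k}c_{kl}|h_l|\le Cx_ks_k$ for every $k$. Moreover, $\sum_{l\ne k}c_{kl}\asymp x_ks_k^2(\nu_k-x_k)$. Hence (ii) implies $|h_k|\le C/(s_k\nu_k)$, and both conclusions follow. ∎
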